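# The Sample–Evaluation Trade-Off in Learning Unnormalized Distributions on Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a truncated exponential family can be learned from $n$ samples and $T\ge n$ evaluations of its unnormalized density. For the family $e^{\langle\theta,x\rangle}$ on a convex body in $\mathbb R^d$, the minimax squared error in Fisher norm, capped at one, is $d/n+d^3/T$ up to logarithmic factors, for $d^2\lesssim n\le T\le\exp(d^{1/3})$. Matching maximum likelihood therefore takes about $d^2$ evaluations per sample, whatever the estimator. Conditional noise-contrastive estimation attains the whole trade-off. With first-order access to the boundary, the rate becomes $d/n+d^2/T$. As a by-product, sampling a convex body requires $\tilde\Omega(d^2)$ membership queries per sample, even after arbitrary polynomial preprocessing.

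## 1. Introduction

An unnormalized model is easy to evaluate at a point and hard to integrate. Noise-contrastive estimation (NCE), score matching and Monte Carlo likelihood all replace the integral by finitely many local evaluations, and pay for this in statistical accuracy. Ryu et al. (2025) placed many of these methods in one framework and called for an understanding of the trade-off between their statistical and computational costs. They also found that conditional NCE (CondNCE) degrades when its noise level $\epsilon$ is small for its number $K$ of conditional samples, and left the roles of $\epsilon$ and $K$ in high dimension open.

We treat $K$ as a budget and ask what *any* estimator can achieve with it. Our contributions are the following.

1. We prove an unconditional lower bound for all estimators (Sec. 3). On a convex domain, one evaluation of the model is worth only about $1/d^2$ of a sample.
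2. We show that CondNCE with Gaussian noise of level $\epsilon\asymp1/d$ attains this bound for every $K\le d$ (Sec. 4). Its guarantee is polynomial in $d$ and needs no bound on the parameter. A different channel covers all larger budgets.
3. We obtain matching bounds for methods that also query boundary normals. Truncated score matching is optimal at one query per sample, and about $d$ queries per sample are necessary and sufficient to match maximum likelihood.
4. We deduce that the $\tilde O(d^2)$ cost per sample of geometric random walks is optimal among all algorithms, even when amortized (Corollary 3.2).

**Table 1.** Squared error in Fisher norm, up to constants. The lower bounds are capped at one.

| Access | Lower bound | Upper bound |
|---|---|---|
| Evaluations | $\frac dn+\frac{d^3}{T\log^2T}$ | $\frac dn+\frac{d^3\log^2d}{T}$ |
| Facet queries | $\frac dn+\frac{d^2}{T\log T}$ | $\frac dn+\frac{d^2\sqrt{\log d}}{T}$ |

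### 1.1 Related Work

NCE is due to Gutmann and Hyvärinen (2012), and CondNCE to Ceylan and Gutmann (2018). Ryu et al. (2025) gave finite-sample rates for both, with constants exponential in the parameter radius. Inefficiency has mostly been established one estimator at a time, as for score matching (Koehler et al., 2023) and NCE with Gaussian noise (Lee et al., 2023). The lower bounds of Block and Shetty (2026) and Micaletto (2026) concern normalizing constants estimated from supplied draws. Ours allow evaluations anywhere.

For truncated models, Daskalakis et al. (2018) learn a Gaussian using a membership oracle, provided that the truncation retains constant mass. Shah et al. (2021) assume that the mean of the statistics under the uniform law is available. Liu et al. (2022) and Shetty et al. (2026) adapt score matching to a boundary.

In convex geometry, near-isotropic bodies can be sampled with $\tilde O(d^2)$ queries from a warm start (see Kook et al., 2024). Rademacher and Vempala (2008) proved a nearly quadratic lower bound for computing volume, and Chewi et al. (2023) proved query lower bounds for log-concave sampling. Their high-dimensional instances are parallelepipeds and Gaussians. These can be learned once and then sampled for free, so they cannot show a cost that recurs for every sample.

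Our lower bound draws on four earlier ideas:

- the random polytopes of Nazarov (2003);
- the first-violated-constraint oracle of Rademacher and Vempala;
- planting (Achlioptas and Coja-Oghlan, 2008);
- Fisher information bounds for communication protocols (Barnes et al., 2020).

### 1.2 Preliminaries: Truncated Families and Queries

Let $\mathcal X\subset\mathbb R^d$ be a convex body, and let
$$\phi_\theta(x)=e^{\langle\theta,x\rangle}\mathbf 1\{x\in\mathcal X\},\qquad p_\theta=\phi_\theta\Big/\int\phi_\theta .$$
This is a bounded exponential family with statistic $\psi(x)=x$. We observe $n$ independent samples from $p_{\theta^\star}$. The covariance $\Sigma$ of this law is the Fisher information, and our loss is
$$\|\hat\theta-\theta^\star\|_\Sigma^2=(\hat\theta-\theta^\star)^\top\Sigma(\hat\theta-\theta^\star).$$
The loss is affine invariant, and its Cramér–Rao value is $d/n$.

An estimator may be randomized and computationally unbounded. It makes at most $T$ adaptive queries of one of two kinds.

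- An **evaluation** returns $\phi_\theta(y)$ for chosen $\theta$ and $y$. This is equivalent to a membership query for $\mathcal X$.
- A **facet query** applies when $\mathcal X$ is a polytope given by a finite list of inequalities. The estimator assigns a score to every possible inequality, and receives the listed one of least score together with its index. Ties go to the smallest index. One query can find a separating hyperplane, the nearest facet, or the first facet hit by a curve.

Throughout, $d$ is sufficiently large. The constants $c,C>0$ depend only on quantities declared fixed.

## 2. CondNCE with Reversible Channels

Let $\pi(y\mid x)$ be a Markov kernel on $\mathcal X$ that is reversible for $p_{\theta_0}$, where $\theta_0$ is known. Draw $y_{i1},\dots,y_{iK}$ independently from $\pi(\cdot\mid x_i)$. Reversibility reduces the CondNCE ratio to $e^{\langle\theta-\theta_0,x-y\rangle}$. Up to a factor of two, the logistic objective is therefore
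$$\hat{\mathcal L}(\theta)=\frac1{nK}\sum_{i,k}\log\bigl(1+e^{-\langle\theta-\theta_0,\;x_i-y_{ik}\rangle}\bigr).\tag{1}$$
It is convex and does not involve the density of $\pi$.

We first whiten the coordinates, using a covariance estimate from a separate third of the data. The channels below are described in whitened coordinates.

### 2.1 The Gaussian Channel

Propose $y=x+\epsilon z$ with $z\sim\mathcal N(0,I)$, and set $y=x$ if the proposal leaves $\mathcal X$. This kernel is symmetric, so $\theta_0=0$. In the usual Gaussian CondNCE objective, a proposal outside $\mathcal X$ contributes only a constant. Minimizing (1) thus gives the usual estimator, at a cost of $K$ evaluations per sample.

### 2.2 Two Long-Range Channels

For larger budgets we take $K=1$ and let $\theta_0$ be a pilot estimate.

The **proximal channel** repeats the following step $m$ times (Chen et al., 2022; Kook et al., 2024). From $x$, set $w=x+\epsilon z+\epsilon^2\theta_0$. Then draw from $\mathcal N(w,\epsilon^2I)$ until the draw lies in $\mathcal X$, and move there.

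The **billiard channel** draws a standard Gaussian velocity and an exponential time of mean $\tau$. For that time it follows $\ddot x=\theta_0$, reflecting elastically at the boundary. Each arc takes one facet query.

Both channels are *capped*: they stop and return $y=x$ if they would need more than $Q$ queries.

## 3. A Limit on All Estimators

Call an instance $(\mathcal X,\theta^\star)$ **$r$-regular** if
$$B(0,1)\subset\mathcal X\subset B(0,\sqrt d),\qquad\|\theta^\star\|\le r,\qquad\kappa_0^{-1}I\preceq\Sigma\preceq\kappa_0I,$$
where $\kappa_0$ is a sufficiently large absolute constant. Such instances are log-concave, well conditioned and already rounded.

**Theorem 3.1 (Minimax lower bound).** Fix $r\in(0,1]$, and let $d\le n\le T\le\exp(d^{1/3})$. For every estimator using $n$ samples and $T$ evaluations, there is an $r$-regular instance on which, with probability at least $1/100$,
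$$\|\hat\theta-\theta^\star\|_\Sigma^2\ge c\min\Bigl\{1,\ \frac dn+\frac{d^3}{T\log^2T}\Bigr\}.$$
For $T$ facet queries, the same holds on a polytope, with $d^2/(T\log T)$ in place of the last term.

**Remark 3.1.** The theorem covers NCE with learned noise, Monte Carlo likelihood and contrastive divergence. It also covers the estimator of Shah et al. (2021), once the queries spent on its reference mean are counted. In particular, reusing information across samples does not remove the cost.

**Corollary 3.2 (Amortized sampling).** Let $Cd\le M\le\exp(d^{1/4})$. Consider the bodies $B(0,1)\subset\mathcal X\subset B(0,\sqrt d)$ whose uniform law has covariance between $(2\kappa_0)^{-1}I$ and $2\kappa_0I$. Suppose that, on each of them, an algorithm outputs $M$ points whose joint law is within total variation $10^{-3}$ of independent uniform points. Then in the worst case it makes at least
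$$cMd^2/\log^2(Md)$$
membership queries. On polytopes with facet queries, it makes at least $cMd/\log(Md)$.

Taking $M$ to be a large polynomial in $d$ absorbs any polynomial preprocessing.

**Proof Sketch.** We cut a ball by many random halfspaces, whose normals are Gaussian with unknown mean $\mu$. A nonzero $\mu$ removes more volume on one side. We choose $\theta^\star$ proportional to $\mu$ so that the tilt cancels this effect, which leaves the data nearly uninformative. Estimating $\theta^\star$ then requires estimating $\mu$ from queries. The facets act as separate parties, each holding one Gaussian sample, and an evaluation communicates only $O(\log T)$ bits about them. Appendix B gives the proof.

## 4. Finite-Sample Analysis

The following guarantees hold for every convex body and every $\theta^\star\in\mathbb R^d$. Fix $\delta\in(0,1)$.

**Theorem 4.1 (Gaussian CondNCE: finite-sample guarantee).** Let $n\ge Cd$, $K\ge1$ and $0<\epsilon\le c/d$. With probability at least $1-\delta$, CondNCE with the Gaussian channel satisfies
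$$\|\hat\theta-\theta^\star\|_\Sigma^2\le\frac{C}{n\epsilon^2}\Bigl(1+\frac dK\Bigr).$$

**Remark 4.1 (The roles of $\epsilon$ and $K$).** The factor $\epsilon^{-2}$ agrees with the small-noise degradation found by Ryu et al. (2025). At $\epsilon=c/d$ and $K\le d$, the bound is $Cd^3/(nK)$. In the range of Theorem 3.1, no other loss, noise distribution or estimation principle improves on this by more than logarithmic factors.

**Theorem 4.2 (Full trade-off: finite-sample guarantee).** Let $Cd^2\le n\le T$. There is a CondNCE estimator using at most $T$ evaluations such that, with probability at least $1-\delta$,
$$\|\hat\theta-\theta^\star\|_\Sigma^2\le C\Bigl(\frac dn+\frac{d^3\log^2d}T\Bigr).$$
On polytopes, truncated score matching followed by CondNCE achieves $C\bigl(d/n+d^2\sqrt{\log d}/T\bigr)$ with at most $T$ facet queries.

Both theorems are proved in Appendix C.

## 5. Discussion and Conclusion

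**Beyond Linear Statistics.** The lower bound applies to the linear coefficients of any richer family that contains ours, such as polynomial energies on a convex domain. Our upper bounds are for $\psi(x)=x$. The optimal trade-off for other statistics, and for smooth densities without a boundary, remains open.

**Structured Domains.** The hard bodies have more facets than the estimator has queries. A domain with a short known description, such as a cube, escapes the bound. An estimator that beats Table 1 must use structure beyond convexity.

**Conclusion.** Up to logarithmic factors, an estimator making $K$ evaluations per sample can guarantee a fraction $\min\{1,K/d^2\}$ of the efficiency of maximum likelihood, and no more. CondNCE attains this fraction.

## A. Basic Properties

A law is **well conditioned** if its covariance lies between $\kappa^{-1}I$ and $\kappa I$ for a fixed $\kappa$. Below, $u$ is a unit vector and $z$ is an independent standard Gaussian vector. We use four known facts about a log-concave vector $x$ with mean $\bar x$ and covariance $\Sigma$.

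- **(F1)** If $\sigma^2=u^\top\Sigma u$, then $\mathbb Ee^{c|\langle u,x-\bar x\rangle|/\sigma}\le2$ and $\mathbb E|\langle u,x-\bar x\rangle|\ge c\sigma$ (Borell's lemma).
- **(F2)** $Cd$ samples estimate $\Sigma$ within a factor of two, with probability $1-e^{-c\sqrt d}$ (Adamczak et al., 2010, applied to differences of pairs).
- **(F3)** The Poincaré constant satisfies $C_{\rm P}\le C\|\Sigma\|\log d$ (Klartag, 2023).
- **(F4)** $\operatorname{Var}\mathbb E[f(x)\mid x+\epsilon z]\le(1+\epsilon^2/C_{\rm P})^{-1}\operatorname{Var}f(x)$ for square-integrable $f$ (Chen et al., 2022; Klartag and Ordentlich, 2025).

**Lemma A.1 (Boundary estimates).** If $p=p_\theta$ is well conditioned, then $\int_{\partial\mathcal X}p\le Cd$ and $\|\theta\|\le Cd$. Moreover, for $t\ge0$,
$$\mathbb P(x+tz\notin\mathcal X)\le Cdt,\qquad V(t):=\frac{\int_{\operatorname{dist}(w,\mathcal X)\le t}e^{\langle\theta,w\rangle}dw}{\int\phi_\theta}\le e^{Cdt}.$$

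*Proof.* Let $\mathsf n$ be the outer normal. By (F1),
$$\sup_{x\in\mathcal X}\langle u,x-\bar x\rangle\ge\tfrac12\mathbb E|\langle u,x-\bar x\rangle|\ge c.$$
Hence $\langle\mathsf n,x-\bar x\rangle\ge c$ on the boundary. The divergence theorem gives
$$\int_{\partial\mathcal X}p\,\langle\mathsf n,x-\bar x\rangle=d,\qquad\int_{\partial\mathcal X}p\,\mathsf n=\theta,$$
which proves the first two claims.

For a fixed vector $v$,
$$\mathbb P(x+v\notin\mathcal X)\le\|p-p(\cdot+v)\|_1\le|\langle\theta,v\rangle|+\int_{\partial\mathcal X}p\,|\langle\mathsf n,v\rangle|.$$
Averaging over $v=tz$ gives the third claim. Finally, $V$ is log-concave by Prékopa's theorem, with $V(0)=1$ and $V'(0+)=\int_{\partial\mathcal X}p$. ∎

## B. Proof of the Lower Bound

### B.1 Two Information Inequalities

**Lemma B.1 (van Trees).** Let the coordinates of $\mu\in[-b,b]^d$ be independent with density $b^{-1}\cos^2(\pi t/2b)$. Consider a model that is smooth in $\mu$, with fixed support and score $S$, and an observed statistic $O$. Suppose that $\mathbb E_\mu\|\mathbb E_\mu[S\mid O]\|^2\le J$ for all $\mu$, and that $b^2\le d/J$. Then every estimator $\hat\mu(O)$ satisfies
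$$\mathbb P\bigl(\|\hat\mu-\mu\|^2\ge db^2/22\bigr)\ge1/88.$$

*Proof.* Projecting $\hat\mu$ onto the box only reduces the error, so assume $\|\hat\mu-\mu\|^2\le4db^2$. The score $S_0$ of the prior has $\mathbb E\|S_0\|^2=\pi^2d/b^2$. Integration by parts gives $\mathbb E\langle\hat\mu-\mu,S+S_0\rangle=d$. We may replace $S$ here by $\mathbb E_\mu[S\mid O]$, which is orthogonal to $S_0$. By Cauchy–Schwarz,
$$\mathbb E\|\hat\mu-\mu\|^2\ge\frac{d^2}{J+\pi^2d/b^2}\ge\frac{db^2}{11}.$$
The claim follows since the error is at most $4db^2$. ∎

**Lemma B.2 (Information in a transcript).** Let $\nu$ be $\mathcal N(\mu,I)$ conditioned on a convex set, and let $\bar g$ be its mean. Draw $g_1,\dots,g_N$ independently from $\nu$. A deterministic algorithm makes $T$ adaptive queries to the system $\langle g_j,x\rangle\le h$, $j\le N$. A membership query is answered with the smallest violated index, or with "none". The transcript $\Pi$ satisfies
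$$\mathbb E\Bigl\|\sum_j\mathbb E[g_j-\bar g\mid\Pi]\Bigr\|^2\le\begin{cases}2T\log(N+1)&\text{for membership queries,}\\ CT(d+\log N)&\text{for facet queries.}\end{cases}$$

*Proof.* By the Brascamp–Lieb inequality, every exponential tilt of $\nu$ has covariance at most $I$. Hence
$$\mathbb Ee^{\langle v,g-\bar g\rangle}\le e^{\|v\|^2/2}.\tag{2}$$
For any set $A$, Jensen's inequality with $v=\mathbb E[g-\bar g\mid g\in A]$ gives
$$\|\mathbb E[g-\bar g\mid g\in A]\|^2\le2\log(1/\nu(A)).\tag{3}$$

Call $j$ *revealed* if the vector $g_j$ is returned. Membership queries reveal no vectors. Fix the sequence of returned indices and the revealed vectors. These determine all queries, and each answer constrains each unrevealed $g_j$ separately. Given $\Pi$, the unrevealed vectors are therefore independent, with laws $\nu(\cdot\mid A_j)$ for sets $A_j=A_j(\Pi)$.

Put $S_j=\mathbb E[g_j-\bar g\mid\Pi]$. For $j\ne k$, conditional and then unconditional independence give
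$$\mathbb E\langle S_j,S_k\rangle=\mathbb E\langle g_j-\bar g,g_k-\bar g\rangle=0.$$
It remains to bound $\sum_j\mathbb E\|S_j\|^2$.

Let $W=\prod\nu(A_j)$, with the product over unrevealed $j$. For a fixed index sequence and consistent values of its revealed vectors, $W$ is the conditional probability that this sequence occurs. Each sequence thus contributes at most one to $\mathbb E[1/W]$, so $\mathbb E[1/W]\le(N+1)^T$. By (3) and Jensen's inequality, the unrevealed indices contribute at most
$$2\,\mathbb E\log(1/W)\le2T\log(N+1).$$

The revealed indices contribute at most $T\,\mathbb E\max_j\|g_j-\bar g\|^2$. Integrating (2) over $v\sim\mathcal N(0,I/2)$ gives $\mathbb Ee^{\|g-\bar g\|^2/4}\le2^{d/2}$. Their contribution is therefore at most $CT(d+\log N)$. ∎

### B.2 The Hard Instances

We work in the unit ball $\mathbb B$ and rescale at the end. Let $\Phi$ be the standard normal distribution function and $H=\Phi'/\Phi$. For a small absolute constant $\gamma\le1$ chosen below, set
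$$h^2=60\log T,\qquad N=\Bigl\lfloor\frac{\gamma d}{hH(h)}\Bigr\rfloor,\qquad\lambda=NH(h).$$
Then
$$\frac{\gamma d}{2h}\le\lambda\le\frac{\gamma d}h,\qquad N\le Cde^{h^2/2},\qquad\log(N+1)\le h^2.$$

Let $\|\mu\|_\infty\le1/\lambda$. Since $h^2\le60d^{1/3}$, we have $\|\mu\|\le1/h$ for large $d$. Draw $g_1,\dots,g_N$ independently from $\mathcal N(\mu,I)$, and define
$$\mathcal X=\{x\in\mathbb B:\langle g_j,x\rangle\le h\text{ for all }j\},\qquad\theta^\star=\lambda\mu.$$
All estimates below are uniform in $\mu$.

Write $\hat x=x/\|x\|$ and $a(x)=h/\|x\|-\langle\mu,\hat x\rangle$, so that $a(x)\ge h-1/h$. A point of $\mathbb B$ belongs to $\mathcal X$ with probability $P(x)=\Phi(a(x))^N$. Define a density on $\mathbb B$ by
$$q_\mu(x)\propto w_\mu(x):=e^{\lambda\langle\mu,x\rangle}P(x)/\Phi(h)^N.$$

**Lemma B.3 (The tilt cancels the truncation).** The density of $q_\mu$ relative to the uniform law on $\mathbb B$ has $L^2$ norm at most $C$. The covariance of $q_\mu$ lies between $cI/d$ and $CI/d$. The Fisher information of $\mu\mapsto q_\mu$ has trace at most $Ch^2$.

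*Proof.* We have $\Phi'\le H\le2\Phi'$ on $[0,\infty)$ and $H'(a)=-H(a)(a+H(a))$. For $a\ge h-1/h$, it follows that
$$H(a)\le CH(h),\qquad|H'(a)|\le ChH(h),\qquad\int_{h-1/h}^\infty H\le CH(h)/h.\tag{4}$$

Put $\xi=-d\log\|x\|$ and $\eta=\lambda|\langle\mu,\hat x\rangle|$. Under the uniform law these are independent, and $\xi$ is standard exponential. Since $\lambda\|\mu\|\le\sqrt d$, the variable $\eta$ is sub-Gaussian with an absolute constant. Also,
$$\Delta:=\min\{1,h|a(x)-h|\}\le\frac{2h^2\xi}d+\frac{h\eta}\lambda\le\frac h\lambda(2\gamma\xi+\eta).$$
By (4),
$$\Bigl|\frac{H(a(x))}{H(h)}-1\Bigr|\le C\Delta,\qquad\Bigl|N\log\frac{\Phi(a(x))}{\Phi(h)}\Bigr|\le\frac{C\lambda}h\Delta.$$
Thus $|\log w_\mu|\le C(\gamma\xi+\eta)$, with $C$ independent of $\gamma$. Fix $\gamma$ so that $C\gamma\le1/4$. Under the uniform law we then have $\mathbb Ew_\mu^2\le C$ and $\mathbb Ew_\mu\ge c$. This is the first claim.

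Under the uniform law, $\langle u,x\rangle$ has fourth moment at most $C/d^2$ and density at most $C\sqrt d$. By Cauchy–Schwarz, its second moment under $q_\mu$ is at most $C/d$. Likewise, it falls in any interval of length $t/\sqrt d$ with $q_\mu$-probability at most $C\sqrt t$. These two bounds give the second claim.

For the third, the derivatives of the tilt and of $P$ nearly cancel:
$$\nabla_\mu\log w_\mu(x)=\lambda\hat x\Bigl(\|x\|-\frac{H(a(x))}{H(h)}\Bigr).$$
The norm is at most $\lambda(\xi/d+C\Delta)\le Ch(\xi+\eta)$. By Cauchy–Schwarz, its second moment under $q_\mu$ is at most $Ch^2$. The score of $q_\mu$ is this vector minus its mean. ∎

### B.3 Planting the Data

In the **true experiment**, we draw the $g_j$ and then draw $x_1,\dots,x_n$ from $p_{\theta^\star}$.

In the **planted experiment**, we first draw $x_1,\dots,x_n$ independently from $q_\mu$. We then draw the $g_j$ independently from $\mathcal N(\mu,I)$ conditioned on the convex set $\{g:\langle g,x_i\rangle\le h\text{ for all }i\}$.

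**Lemma B.4.** The two experiments are at total variation distance $o(1)$. In the true experiment, with probability $1-o(1)$,
$$cI/d\preceq\Sigma\preceq CI/d\quad\text{and}\quad B\bigl(0,h/(2\sqrt d)\bigr)\subset\mathcal X.$$

*Proof.* Let $\alpha_x$ be the probability that one constraint excludes $x$, and $\alpha_{xy}$ the probability that it excludes both $x$ and $y$. Then $\alpha_x\le Ce^{-h^2/2}$. Put
$$R(x,y)=\frac{\mathbb P(x,y\in\mathcal X)}{P(x)P(y)}=\Bigl(1+\frac{\alpha_{xy}-\alpha_x\alpha_y}{(1-\alpha_x)(1-\alpha_y)}\Bigr)^N.$$

Call $x,y$ *aligned* if $\langle\hat x,\hat y\rangle>1/2$. For a pair that is not aligned, $\|\hat x+\hat y\|^2\le3$. Excluding both points requires $\langle g-\mu,\hat x+\hat y\rangle>2(h-1/h)$. Hence
$$N\alpha_{xy}\le CNe^{-2h^2/3}\le CT^{-9},\qquad|R(x,y)-1|\le CT^{-9}.\tag{5}$$

For every pair, (4) gives $R\le1/P(y)\le e^{Cd/h^2}=e^{o(d)}$. Aligned pairs have uniform probability at most $e^{-d/8}$. By Lemma B.3, their probability under $q_\mu^{\otimes2}$ is at most $Ce^{-d/16}$. Under $q_\mu^{\otimes2}$ we therefore have
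$$\mathbb E[R;\text{aligned}]\le e^{-d/20},\qquad\mathbb E|R-1|\le CT^{-9}.\tag{6}$$

For $|f|\le1$, let $Z_f=\int_{\mathcal X}fq_\mu/P$. Then $\mathbb E_{p_{\theta^\star}}f=Z_f/Z_1$. Over the draw of the $g_j$, the variable $Z_f$ has mean $\mathbb E_{q_\mu}f$ and, by (6), variance at most $CT^{-9}$.

Apply Chebyshev's inequality to the $O(d^2)$ monomials of degree at most two. With probability $1-O(1/T)$, all their $Z_f$ are within $T^{-3}$ of their means. On this event, $\Sigma$ is within $O(d^{-2})$ of the covariance of $q_\mu$ in operator norm. This proves the covariance claim. The inclusion holds because $\log N=o(d)$, so $\max_j\|g_j\|\le2\sqrt d$ with probability $1-o(1)$.

The likelihood ratio of the planted experiment to the true one is
$$\Lambda=Z_1^n\,\frac{\prod_iP(x_i)}{\mathbb P(x_1,\dots,x_n\in\mathcal X)}.$$
We show that $\Lambda\ge1-o(1)$ with true probability $1-o(1)$, which bounds the total variation distance. On the event above, $Z_1^n\ge1-T^{-2}$. By (6), the true probability that $Z_1\ge1/2$ and some pair of samples is aligned is at most $4n^2e^{-d/20}=o(1)$.

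Suppose that no pair is aligned. Since $\sum_i\alpha_{x_i}\le1/2$, Bonferroni's inequality bounds the probability that one constraint retains all samples by
$$1-\sum_i\alpha_{x_i}+\sum_{i<k}\alpha_{x_ix_k}\le\prod_i(1-\alpha_{x_i})\Bigl(1+2\sum_{i<k}\alpha_{x_ix_k}\Bigr).$$
By (5), the fraction in $\Lambda$ is then at least $\exp(-Cn^2T^{-9})=1-o(1)$. ∎

### B.4 Proof of Theorem 3.1

Run the estimator in the planted experiment, giving it the more informative answers of Lemma B.2. It observes its own random seed, the data and the transcript.

Given the data, the $g_j$ form an exponential family in $\mu$ with score $\sum_j(g_j-\bar g)$. The observed score is therefore the score of the data plus $\sum_j\mathbb E[g_j-\bar g\mid\text{seed, data},\Pi]$, and the two terms are orthogonal. By Lemmas B.2 and B.3 and $n\le T$, its second moment is at most
$$J=CTh^2\ \text{ for evaluations},\qquad J=CTd\ \text{ for facet queries}.$$

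Apply Lemma B.1 with $\hat\mu=\hat\theta/\lambda$ and $b=\min\{r/\lambda,\sqrt{d/J}\}$. Transfer the result to the true experiment by Lemma B.4. With probability at least $1/88-o(1)$, the geometric conclusions of that lemma hold and
$$\|\hat\theta-\theta^\star\|_\Sigma^2\ge\frac cd\,\lambda^2\,\frac{db^2}{22}\ge c\min\Bigl\{r^2,\frac{d^3}{h^2J}\Bigr\}.$$
Scaling space by $\sqrt d$ preserves the loss. It makes the instance $r$-regular, because the parameter norm becomes at most $\lambda b\le r$. By averaging, some fixed $r$-regular instance has this error with probability at least $1/100$. Substituting $J$ gives the two query terms.

For facet queries the domain must be a polytope. Replace $\mathbb B$ by a fixed inscribed polytope known to the estimator. A facet query to the combined list is simulated by one query to the $g_j$. On regular instances the density is bounded by a function of $d$ alone. A fine enough polytope therefore changes the law of the data by $o(1)$, and $\Sigma$ by a factor $1+o(1)$.

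For the term $d/n$, take the known domain $[-1,1]^d$. Apply Lemma B.1 with $\mu=\theta^\star$, $J=nd$ and $b=\min\{r/\sqrt d,1/\sqrt n\}$. These instances are $r$-regular, and the loss is at least $c\min\{r^2,d/n\}$ with probability at least $1/88$. The larger of the two bounds proves the theorem. ∎

## C. Finite-Sample Guarantees

By (F2) and affine invariance, we may condition on the whitening step and assume that $p_{\theta^\star}$ is well conditioned.

### C.1 A General Channel

Write $\beta^\star=\theta^\star-\theta_0$. For $x\sim p_{\theta^\star}$ with conditional samples $y_k$, put
$$D_k=x-y_k,\qquad G=\frac1K\sum_k\frac{D_k}{1+e^{\langle\beta^\star,D_k\rangle}}.$$

**Proposition C.1.** Fix $c_1,C_1>0$. Suppose that, for some $s>0$ and all unit $u$,
$$s\|\beta^\star\|\le C_1,\qquad\mathbb P\bigl(|\langle u,D_1\rangle|\ge c_1s\bigr)\ge c_1,\qquad\mathbb E\langle u,D_1\rangle^2\le C_1s^2.$$
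If $n\ge Cd$, then with probability at least $1-\delta$ the objective (1) has a unique minimizer, and
$$\|\hat\theta-\theta^\star\|^2\le\frac{C\,\mathbb E\|G\|^2}{ns^4}\le\frac{Cd}{ns^2}.$$

*Proof.* The law of $(x,y)$ is $e^{\langle\beta^\star,x\rangle}$ times a symmetric measure. The function $e^{\langle\beta^\star,x\rangle}/(1+e^{\langle\beta^\star,x-y\rangle})$ is symmetric, while $x-y$ is antisymmetric. Hence $\mathbb EG=0$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\|\nabla\hat{\mathcal L}(\theta^\star)\|^2\le C\,\mathbb E\|G\|^2/n\le Cds^2/n.$$

Let $\|\beta-\beta^\star\|\le1/s$. By Chebyshev's inequality, for a constant $C_2$ the event
$$\{|\langle u,D_k\rangle|\ge c_1s,\ \ |\langle\beta,D_k\rangle|\le C_2\}$$
has probability at least $c_1/2$. As $u$ and $\beta$ vary, these events form a class of VC dimension $O(d)$. So for each $k$, with probability at least $1-\delta/4$, all their empirical frequencies are at least $c_1/4$. By Markov's inequality, this holds for at least half of the indices $k$ with probability at least $1-\delta/2$.

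On that event, $\nabla^2\hat{\mathcal L}\succeq c_2s^2I$ on the ball of radius $1/s$ about $\theta^\star$. For $n\ge Cd$, the gradient at $\theta^\star$ has norm below $c_2s/2$. Convexity places the minimizer inside the ball, within $2\|\nabla\hat{\mathcal L}(\theta^\star)\|/(c_2s^2)$ of $\theta^\star$. ∎

### C.2 Proof of Theorem 4.1

Here $D_k=-\epsilon z_k\mathbf 1\{x+\epsilon z_k\in\mathcal X\}$. For $\epsilon\le c/d$, Lemma A.1 gives $\epsilon\|\theta^\star\|\le C$ and $\mathbb P(x+\epsilon z\notin\mathcal X)\le1/10$. Hence $\mathbb P(|\langle u,D_1\rangle|\ge\epsilon/2)\ge1/2$, and Proposition C.1 applies with $s=\epsilon$.

Each summand of $G$ is $-\epsilon z_k$ times a number in $[0,1]$. Therefore
$$\|\mathbb E[G\mid x]\|\le\epsilon\sup_u\mathbb E|\langle u,z\rangle|\le\epsilon.$$
The summands are independent given $x$, so $\mathbb E\|G\|^2\le\epsilon^2(1+d/K)$. ∎

### C.3 Long-Range Channels

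Start an uncapped channel from $x\sim p_{\theta_0}$, and let $U$ be its number of queries. Call the channel **mobile** if $(x,y,U)$ and $(y,x,U)$ have the same law, and
$$\mathbb E\langle u,x-y\rangle^2\ge\tfrac12\operatorname{Var}\langle u,x\rangle\quad\text{for all }u.\tag{7}$$

**Lemma C.2 (Refinement).** There is a constant $r_0\in(0,1]$ with the following properties whenever $\|\theta_0-\theta^\star\|\le r_0$.

1. The covariance of $p_{\theta_0}$ is within a factor of two of $\Sigma$.
2. If a mobile channel has $\mathbb P(U>Q)\le r_0$, its capped version is reversible and satisfies the hypotheses of Proposition C.1 with $s=1$.

*Proof.* By (F1), both $\chi^2$ divergences between $p_{\theta_0}$ and $p_{\theta^\star}$ are $O(r_0^2)$. Cauchy–Schwarz and (F1) then give the first claim.

Capping preserves the symmetry of $(x,y)$, hence reversibility. In stationarity and before capping, (7) and (F1) give $\mathbb E\langle u,x-y\rangle^2\ge c$ and $\mathbb E\langle u,x-y\rangle^4\le C$. The Paley–Zygmund inequality yields $\mathbb P(|\langle u,x-y\rangle|\ge c)\ge c$.

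Capping, and starting from $p_{\theta^\star}$ instead, reduce this probability by $O(r_0)$. The second moment stays bounded by Cauchy–Schwarz. It remains to take $r_0$ small. ∎

**Lemma C.3 (Proximal channel).** Let $p_{\theta_0}$ be well conditioned. With $\epsilon=1/(d\sqrt{\log d})$ and $m=\lceil Cd^2\log^2d\rceil$, the proximal channel is mobile, and $\mathbb P(U>Q)\le r_0$ for some $Q=O(d^2\log^2d)$.

*Proof.* Given $w$, the law of $x$ is $\mathcal N(w,\epsilon^2I)$ conditioned on $\mathcal X$. Each step resamples from this law. Its number of trials $U_t$ is geometric with success probability $\ell(w)=\mathbb P(w+\epsilon z\in\mathcal X\mid w)$, and is independent of both endpoints given $w$. The stationary trajectory, with its trial counts, is thus invariant under reversal.

The one-step operator is positive semidefinite. By (F4), its norm on centered functions is at most $(1+\epsilon^2/C_{\rm P})^{-1}$. By (F3), $m\ge C_{\rm P}/\epsilon^2$, so its $m$th power has norm at most $1/2$. This gives (7).

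The density of $w$ is at most $e^{\langle\theta_0,w\rangle}\ell(w)/\int\phi_{\theta_0}$. By convexity, $\ell(w)\le\exp(-\operatorname{dist}(w,\mathcal X)^2/2\epsilon^2)$. Let $E$ be standard exponential. For $1\le Q\le d^3$, Lemma A.1 gives
$$\mathbb E\min\{U_t,Q\}\le\frac{\int e^{\langle\theta_0,w\rangle}\min\{1,Q\ell(w)\}\,dw}{\int\phi_{\theta_0}}\le\mathbb E\,V\bigl(\epsilon\sqrt{2\log Q+2E}\bigr)\le C.$$
If $U>Q$, then $\sum_t\min\{U_t,Q\}\ge Q$. Hence $\mathbb P(U>Q)\le Cm/Q$, and we take $Q=\lceil Cm/r_0\rceil$. ∎

**Lemma C.4 (Billiard channel).** Let $\mathcal X$ be a polytope and $p_{\theta_0}$ well conditioned. With $\tau=C\sqrt{\log d}$, the billiard channel is mobile, and $\mathbb P(U>Q)\le r_0$ for some $Q=O(d\sqrt{\log d})$.

*Proof.* We use the standard properties of elastic billiard flow. It preserves $p_{\theta_0}\otimes\mathcal N(0,I)$ and is reversed by negating the velocity. Almost every trajectory has finitely many collisions in bounded time, all transversal and in the interiors of facets. The collision rate is the boundary flux $(2\pi)^{-1/2}\int_{\partial\mathcal X}p_{\theta_0}$, which is at most $Cd$ by Lemma A.1. This gives the symmetry and, by Markov's inequality, the query bound.

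We first prove (7) for the flow $\dot x=v$, $\dot v=-\nabla F(x)$. Here $F$ is smooth and convex, and the density proportional to $e^{-F}$ has $C_{\rm P}\le\tau^2$. The argument is a short variant of those of Cao et al. (2023) and Eberle and Lörler (2024).

Let $A$ be the skew-adjoint generator of the flow on $L^2$ of its invariant law, and let $L=\Delta-\langle\nabla F,\nabla\rangle$. For $g\in C_c^\infty(\mathbb R^d)$,
$$Ag=\langle v,\nabla g\rangle,\qquad A^2g=v^\top\nabla^2g\,v-\langle\nabla F,\nabla g\rangle.$$
The Poincaré inequality and Bochner's identity give, in $L^2$ norms,
$$\|Ag\|^2\le\tau^2\|Lg\|^2,\qquad\|A^2g\|^2=\|Lg\|^2+2\,\mathbb E\|\nabla^2g\|_{\rm F}^2\le3\|Lg\|^2.$$

Let $f$ be a centered linear function of $x$, with spectral measure $\nu_f$ for $-iA$. Averaging over the exponential time,
$$\mathcal E:=\tfrac12\mathbb E(f(x)-f(y))^2=\int\frac{\tau^2\omega^2}{1+\tau^2\omega^2}\,d\nu_f(\omega).$$
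Cauchy–Schwarz in the spectral representation gives
$$\langle f,Lg\rangle^2=\langle f,A^2g\rangle^2\le\mathcal E\,\bigl(\tau^{-2}\|Ag\|^2+\|A^2g\|^2\bigr)\le4\mathcal E\,\|Lg\|^2.$$
The functions $Lg$ are dense among centered square-integrable functions of $x$ (Cordero-Erausquelin et al., 2004). Hence $\|f\|^2\le4\mathcal E$, which is (7).

Now let $\mathcal X=\{x:\langle a_j,x\rangle\le b_j\ \forall j\}$, and take
$$F_k(x)=-\langle\theta_0,x\rangle+\sum_j\chi\bigl(k(\langle a_j,x\rangle-b_j)\bigr),$$
where $\chi\ge0$ is smooth, convex and vanishes exactly on $(-\infty,0]$. The corresponding densities converge to $p_{\theta_0}$ in total variation and in all moments. By (F3), they have $C_{\rm P}\le\tau^2$ for large $k$.

At a transversal collision inside a facet, the penalty acts only on the normal coordinate. By conservation of energy, it reverses the normal velocity in a time tending to zero. The flows thus converge to the billiard flow almost everywhere. Bounded fourth moments let us pass to the limit in (7). ∎

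### C.4 Proof of Theorem 4.2

*Evaluations.* If $T\le nd$, Theorem 4.1 with $K=\lfloor T/n\rfloor$ and $\epsilon=c/d$ already gives loss at most $Cd^3/T$.

Otherwise, apply that theorem with $K=d$ to the second third of the data. This uses at most $T/3$ queries. It gives a pilot with $\|\theta_0-\theta^\star\|^2\le Cd^2/n\le r_0^2$, provided the constant in $n\ge Cd^2$ is large enough.

From the last third take $n'=\lfloor\min\{n/3,T/(2Q)\}\rfloor$ samples, and run CondNCE with the capped proximal channel. If $n'\ge Cd$, Lemmas C.2 and C.3 and Proposition C.1 give loss at most
$$Cd/n'\le C(d/n+dQ/T).$$
If $n'<Cd$, then $dQ/T\ge c$, and we return the pilot, which satisfies the same bound.

*Facet queries.* Let $\zeta(x)=\min\{\operatorname{dist}(x,\partial\mathcal X),1/d\}$. One query gives both $\zeta(x)$ and $\nabla\zeta(x)$. As the pilot, use the truncated score matching estimator (Liu et al., 2022) on the second third of the data:
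$$\theta_0=-\sum_i\nabla\zeta(x_i)\Big/\sum_i\zeta(x_i).$$
Integration by parts gives $\mathbb E[\nabla\zeta+\zeta\theta^\star]=0$, and Lemma A.1 gives $\|\nabla\zeta+\zeta\theta^\star\|\le C$.

A point within distance $t$ of the boundary leaves $\mathcal X$ under the perturbation $tz$ with probability at least $1-\Phi(1)$. So Lemma A.1 also gives $\mathbb P(\operatorname{dist}(x,\partial\mathcal X)\le t)\le Cdt$. The sample mean of $\zeta$ is therefore at least $c/d$ with probability $1-e^{-cn}$. Chebyshev's inequality now yields $\|\theta_0-\theta^\star\|^2\le Cd^2/n$.

Refine as before, using Lemma C.4 in place of Lemma C.3. In both cases, allot failure probability $\delta/3$ to each of the three stages. ∎

### C.5 Proof of Corollary 3.2

Suppose that the sampler uses at most $T=\lfloor c_3Md^2/\log^2(Md)\rfloor$ membership queries. Take $n=M$, so that $d\le n\le T\le\exp(d^{1/3})$ for large $d$.

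Consider an $r_0$-regular instance, with $r_0$ from Lemma C.2 for conditioning $\kappa_0$. By that lemma, its domain is among those the sampler handles. The channel returning an independent uniform point is mobile with $\theta_0=0$ and needs no cap. Pair the data with the sampler's output and minimize (1). By Proposition C.1, the loss is at most $Cd/M$ with probability at least $0.998$.

Theorem 3.1 supplies such an instance on which the loss is at least $c\min\{1,d/(c_3M)\}$ with probability at least $0.01$. These bounds contradict each other when $M/d$ exceeds a large constant and $c_3$ is a small constant. For facet queries, the same argument applies with $T=\lfloor c_3Md/\log(Md)\rfloor$. ∎
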